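# Reranking Laws Without Normalizing Constants: A Counting Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be made more reliable by sampling several answers and letting a reranker pick one. Farinhas, Li and Martins (2024) proved that the error probability of this protocol vanishes as the number of samples grows, even with a Mallows or Zipf-Mandelbrot reranker and dependent samples. We give a shorter, elementary proof. An error occurs exactly when the true rank of the selected answer exceeds the number of acceptable answers. This number tends to infinity, while the probabilities of the ranks are bounded by a fixed summable sequence. One argument therefore covers both rerankers, with or without dependence. We also recover the original convergence rates and finite-sample bounds, without the Hurwitz zeta function, Gautschi's inequality or Stirling's formula.

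## 1 Introduction

Repeated sampling makes it more likely that a large language model (LLM) produces an acceptable answer, but the answer must still be picked out from the other samples (Brown et al., 2024). Since rerankers make mistakes, it is natural to ask whether the error can be driven to zero.

Farinhas et al. (2024), henceforth FLM, showed that it can, by modeling the generator as a bank of noisy channels. Their main result, stated as their Propositions 1–4, is that the protocol is **asymptotically error-free** for Mallows and Zipf-Mandelbrot rerankers, with independent or exchangeable hypotheses. The decay is exponential for a Mallows reranker with independent hypotheses, and polynomial for a perfect reranker with Beta coupling.

Their proof is built in layers. It first computes the Mallows error in closed form. It then uses the integral representation of the Hurwitz zeta function to express the Zipf-Mandelbrot error as an integral of Mallows terms, and passes to the limit. A second passage to the limit handles dependence. The power law rests on a case analysis, Gautschi's inequality and Stirling's formula.

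In this paper, we replace these layers by a comparison of two integers: the **rank** of the selected hypothesis and the **count** of acceptable ones. Our contributions are:

- We give one short criterion for error-free decoding, which applies equally to independent and dependent hypotheses (§2).
- We show that both rerankers meet it because the probability of selecting the best hypothesis is at most one. No normalizing constant has to be evaluated (§3).
- We obtain the Beta power law and its two-sided bound together, from the inequality $e^u>1+u$ for $u\neq0$ (§4).

Propositions 1–4 are numbered as in FLM, and each implies its counterpart. Their complete proofs are Apps. A.1–A.5. Example 1 and Proposition 5 are supplements on which those proofs do not depend.

**Notation.** The query $q$ is arbitrary and fixed, and all probabilities are conditional on it. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ may depend on the model parameters, but not on $N$.

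## 2 A Counting Perspective of Generator-Reranker Systems

We work in the model of FLM. A **generator** $G$ produces $N$ hypotheses, each acceptable or not. Conditionally on a random variable $\tau\in[0,1]$, the hypotheses are unacceptable independently of each other, each with probability $\tau$. We write $\epsilon:=\mathbb E[\tau]$. A constant $\tau=\epsilon$ gives **independent hypotheses**, and a general $\tau$ gives **exchangeable hypotheses**.

We regard the hypotheses as the first $N$ terms of an infinite sequence of this kind, which does not change their distribution. Let $S_N$ be the number of acceptable ones among them.

An oracle orders the $N$ hypotheses, placing the acceptable ones first. Given the hypotheses, the **reranker** $R$ returns the one in position $j$ with probability $\eta_j$. The vector $(\eta_1,\dots,\eta_N)$ depends on $N$, but not on the hypotheses. A **perfect** reranker has $\eta_1=1$.

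> **Definition 1** (FLM). Let $P_{\rm err}(N;q)$ be the probability that the returned hypothesis is unacceptable. The protocol is *asymptotically error-free* if $P_{\rm err}(N;q)\to0$ as $N\to\infty$, for every $q$.

The hypothesis in position $j$ is unacceptable exactly when $j>S_N$. Hence

$$
P_{\rm err}(N;q)=\mathbb E\Big[\sum_{S_N<j\le N}\eta_j\Big].\tag{1}
$$

This identity underlies Eqs. (4) and (10) of FLM. They evaluate it, whereas we only bound the terms of the sum.

> **Definition 2.** An *envelope* of $R$ is a summable sequence $(w_j)_{j\ge1}$, not depending on $N$, such that $\eta_j\le w_j$ for all $N$ and all $j\le N$. Its tail is $W(s):=\sum_{j>s}w_j$.

The following criterion, proved in App. A.1, uses only that $S_N\to\infty$.

> **Lemma 1.** If $R$ has an envelope and $\mathbb P(\tau<1)=1$, then
> $$P_{\rm err}(N;q)\le\mathbb E[W(S_N)]\longrightarrow0 .$$

## 3 Reranking Independent Hypotheses

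We now find an envelope for each reranker. The consequences in this section are stated for independent hypotheses with $\epsilon<1$. The envelopes do not involve the generator, and we reuse them unchanged in §4.

### 3.1 Mallows reranker: a geometric envelope

A **Mallows reranker** with scale $\lambda>0$ draws a ranking $\pi$ with probability proportional to $e^{-\lambda d(\pi,\pi_0)}$ and returns its first item (Mallows, 1957). Here $\pi_0$ is the oracle ranking, and the Kendall-tau distance $d$ counts the pairs that the two rankings order differently. The next result is proved in App. A.2 by counting such pairs.

> **Proposition 1.** A Mallows reranker with $\lambda>0$ has the envelope $w_j=e^{-\lambda(j-1)}$. The protocol is asymptotically error-free, and
> $$P_{\rm err}(N;q)\le\frac{\big(e^{-\lambda}(1-\epsilon)+\epsilon\big)^N}{1-e^{-\lambda}} .$$

### 3.2 Zipf-Mandelbrot reranker: a polynomial envelope

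FLM obtain a heavier-tailed reranker from the $\gamma$-entmax transformation (Peters et al., 2019). For $\lambda>0$ and $\gamma<1$, put $p:=1/(1-\gamma)$ and $b:=\lambda/p$. The **Zipf-Mandelbrot reranker** has

$$
\eta_j=b^{-p}(a_N+j)^{-p},
$$

where $a_N>-1$ is chosen so that $\sum_{j=1}^N\eta_j=1$. The constant $a_N$ is implicit and changes with $N$. We eliminate it by observing that the numbers $\eta_j^{-1/p}=b(a_N+j)$ form an arithmetic progression:

$$
\eta_j=\big(\eta_1^{-1/p}+b(j-1)\big)^{-p}.\tag{2}
$$

Substituting $\eta_1\le1$ gives the next result (App. A.3).

> **Proposition 2.** A Zipf-Mandelbrot reranker with $\lambda>0$ and $p>1$, that is, $0<\gamma<1$, has the envelope $w_j=(1+b(j-1))^{-p}$. The protocol is asymptotically error-free.

FLM write the hypothesis as $\gamma<1$ and identify it with $p>1$ in their §3.3, so the range above is theirs. The condition $p>1$ cannot be dropped.

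> **Example 1.** If $\gamma\le0$, that is, $0<p\le1$, then $P_{\rm err}(N;q)\ge\epsilon(1+b)^{-p}$ for every $N$. Thus the protocol is not asymptotically error-free when $\epsilon>0$. See App. A.6.

## 4 Reranking Dependent Hypotheses

We now allow $\tau$ to be random.

**Perfect reranker and Beta coupling.** A perfect reranker fails exactly when $S_N=0$, so $P_{\rm err}(N;q)=\mathbb E[\tau^N]$. Suppose that $\tau\sim\mathrm{Beta}(\alpha,\beta)$ with $\alpha,\beta>0$, and put $C:=\Gamma(\alpha+\beta)/\Gamma(\alpha)$. The next result, proved in App. A.4, treats all $\beta$ with one estimate.

> **Proposition 3.** With a perfect reranker and Beta coupling, $P_{\rm err}(N;q)$ lies between $C(\alpha+N)^{-\beta}$ and $C(\alpha+\beta+N-1)^{-\beta}$ for every $N\ge1$. In particular, $P_{\rm err}(N;q)\sim CN^{-\beta}$, and the protocol is asymptotically error-free. For $\beta<1$,
> $$C(\alpha+N)^{-\beta}<P_{\rm err}(N;q)<C(\alpha+\beta+N-1)^{-\beta}.$$

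The upper bound is that of FLM. The lower bound implies theirs, which is $C(\alpha+\beta+N)^{-\beta}$.

**Imperfect reranker.** Dependence requires no further argument. Applying Lemma 1 to the two envelopes of §3 gives the main result.

> **Theorem 1.** Let $R$ be a Mallows reranker with $\lambda>0$, or a Zipf-Mandelbrot reranker with $\lambda>0$ and $p>1$. For every distribution of $\tau$ with $\mathbb P(\tau<1)=1$, the protocol is asymptotically error-free.

This covers independent hypotheses and every density on $(0,1)$. The condition on $\tau$ is necessary, since $P_{\rm err}(N;q)\ge\mathbb P(\tau=1)$.

FLM reach this conclusion through a transfer principle for arbitrary rerankers. Theorem 1 does not need it, but we include it for completeness. Its proof (App. A.5) is theirs.

> **Proposition 4.** Let $R$ be any reranker, and let $P^{\rm indep}_{\rm err}(N;q,t)$ be its error probability given $\tau=t$. Suppose that this is measurable in $t$ and tends to $0$ for every $t\in(0,1)$. Then the protocol is asymptotically error-free for every distribution of $\tau$ on $(0,1)$.

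The envelopes also yield rates that are not part of FLM's propositions. We prove them in App. A.7.

> **Proposition 5.** Let $0<\epsilon<1$, $\lambda>0$ and $p>1$. Then $P_{\rm err}(N;q)$ is
> - $\Theta(N^{-(p-1)})$ for a Zipf-Mandelbrot reranker with independent hypotheses;
> - $\Theta(N^{-\beta})$ for a Mallows reranker with Beta coupling;
> - $\Theta(N^{-\min\{\beta,\,p-1\}})$ for a Zipf-Mandelbrot reranker with Beta coupling, if $\beta\ne p-1$.

## 5 Discussion and Related Work

The model, the identity (1), and the error-free statements and rates in Propositions 1–4 are due to FLM. To our knowledge, theirs is the only earlier proof for these rerankers. The table compares the ingredients of the two proofs.

| Claim | FLM | This paper |
|---|---|---|
| Mallows | Cited formula for the marginals; closed form for the error; differentiation of its logarithm in $N$ | Pair count, $\eta_1\le1$ and Lemma 1 |
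| Zipf-Mandelbrot | Hurwitz zeta function and its integral representation; reduction to Mallows; dominated convergence | $\eta_1\le1$ and Lemma 1 |
| Both, with dependence | The above, then dominated convergence over $\tau$ | Already in Lemma 1 |
| Beta power law | Three cases for $\beta$; Gautschi's inequality; Stirling's formula | One substitution and $e^u>1+u$ |

The envelope also settles a technical point. FLM define the Zipf-Mandelbrot constant by a sum of $N$ terms, while their App. A.4 treats it as fixed and normalizes the infinite sum. Our bound holds uniformly over the actual constants $a_N$.

Two ingredients are **classical**, and we reprove them only to be self-contained. The first item of a Mallows ranking has a truncated geometric distribution (Mallows, 1957; Fligner and Verducci, 1986). The bounds in Proposition 3 are gamma-ratio inequalities of the type found by Wendel (1948) and Gautschi (1959), surveyed by Qi (2010). The Laplace integral from which we derive them is a standard tool for such ratios (Tricomi and Erdélyi, 1951).

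The distinction between **coverage and selection** is familiar in work on repeated sampling (Brown et al., 2024; Sunkaraneni et al., 2026). For perfect selection, Levi (2024) and Schaeffer et al. (2025) also derive power laws from Beta-distributed difficulty.

Other work studies **score-based verifiers**. Their limiting accuracy is governed by the ROC curve near the origin (Dorner et al., 2025), or by the upper tails of the scores (Iyengar, 2026; Yano et al., 2026). Those models fix a score distribution for each hypothesis, whereas FLM fix a distribution over oracle ranks.

## 6 Conclusions

Reranking is asymptotically error-free when acceptable hypotheses keep arriving and the rank probabilities have a summable envelope. For the Mallows and Zipf-Mandelbrot models, the envelope comes from $\eta_1\le1$. This proves the main result of FLM for independent and dependent hypotheses at once.

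## 7 Limitations

The simplification is largest for the Zipf-Mandelbrot model and the Beta law. It is modest for Proposition 1, whose rate can also be read from FLM's closed form, and Proposition 4 keeps its original proof. Proposition 5 omits the boundary case $\beta=p-1$. We run no experiments and make no claim about how well these models describe real rerankers.

## References

- B. Brown, J. Juravsky, R. Ehrlich, R. Clark, Q. V. Le, C. Ré and A. Mirhoseini (2024). Large language monkeys: Scaling inference compute with repeated sampling. arXiv:2407.21787.
- F. E. Dorner, Y. Chen, A. F. Cruz and F. Yang (2025). ROC-n-reroll: How verifier imperfection affects test-time scaling. arXiv:2507.12399.
- A. Farinhas, H.-S. Li and A. F. T. Martins (2024). Reranking laws for language generation: A communication-theoretic perspective. *NeurIPS*. arXiv:2409.07131.
- M. A. Fligner and J. S. Verducci (1986). Distance based ranking models. *J. Roy. Statist. Soc. B* 48.
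- W. Gautschi (1959). Some elementary inequalities relating to the gamma and incomplete gamma function. *J. Math. and Phys.* 38.
- S. Iyengar (2026). Sample, mix, or verify? Allocating test-time compute under imperfect verifiers. arXiv:2610.23255.
- N. Levi (2024). A simple model of inference scaling laws. arXiv:2410.16377.
- C. L. Mallows (1957). Non-null ranking models. I. *Biometrika* 44.
- B. Peters, V. Niculae and A. F. T. Martins (2019). Sparse sequence-to-sequence models. *ACL*.
- F. Qi (2010). Bounds for the ratio of two gamma functions. *J. Inequal. Appl.*, Article 493058.
- R. Schaeffer et al. (2025). How do large language monkeys get their power (laws)? arXiv:2502.17578.
- V. Sunkaraneni, P. Beneventano, R. Neumarker, T. Poggio and T. Galanti (2026). Inference-time amplification of weak reasoning models. arXiv:2605.14163.
- F. G. Tricomi and A. Erdélyi (1951). The asymptotic expansion of a ratio of gamma functions. *Pacific J. Math.* 1, 133–142.
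- J. G. Wendel (1948). Note on the gamma function. *Amer. Math. Monthly* 55.
- T. Yano, Y. Ishibashi and M. Oyamada (2026). Tail competition explains scaling in best-of-N sampling for verifiable problems. arXiv:2610.19362.

## A Proofs

### A.1 Proof of Lemma 1

The inequality follows from (1) and $\eta_j\le w_j$. Given $\tau<1$, the probability that all hypotheses after the $n$th are unacceptable is $\lim_{k\to\infty}\tau^k=0$. Taking a union over $n$ shows that $S_N\to\infty$ almost surely. Since $W$ is the tail of a convergent series, $W(S_N)\to0$ almost surely. As $0\le W(S_N)\le W(0)<\infty$, bounded convergence gives $\mathbb E[W(S_N)]\to0$. ∎

### A.2 Proof of Proposition 1

Put $x:=e^{-\lambda}<1$. A ranking that starts with the oracle's $j$th item disagrees with the oracle on exactly $j-1$ pairs containing that item. Its other disagreements come from the order of the remaining $N-1$ items, and the total weight of all such orders does not depend on $j$. Hence

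$$
\eta_j=\eta_1x^{j-1}\le x^{j-1}.
$$

This envelope has tail $W(s)=x^s/(1-x)$. For independent hypotheses, $x^{S_N}$ is a product of $N$ independent factors, each with mean $\rho:=x(1-\epsilon)+\epsilon<1$. Lemma 1 gives $P_{\rm err}(N;q)\le\rho^N/(1-x)$. ∎

*Remark.* The exact inner sum in (1) is $(x^{S_N}-x^N)/(1-x^N)$. Its mean is FLM's closed form $(\rho^N-x^N)/(1-x^N)$. For $\epsilon>0$ we have $\rho>x$, so $P_{\rm err}(N;q)\sim\rho^N$ and the rate is exact.

### A.3 Proof of Proposition 2

Since $\eta_1\le1$, Eq. (2) gives $\eta_j\le(1+b(j-1))^{-p}$. This sequence is summable because $b>0$ and $p>1$. Lemma 1 applies. ∎

### A.4 Proof of Proposition 3

The Beta density is $\frac{C}{\Gamma(\beta)}\tau^{\alpha-1}(1-\tau)^{\beta-1}$. Substituting $\tau=e^{-t}$,

$$
P_{\rm err}(N;q)=\mathbb E[\tau^N]=\frac{C}{\Gamma(\beta)}\int_0^\infty e^{-(\alpha+N)t}\,(1-e^{-t})^{\beta-1}\,dt .\tag{3}
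$$

For $t>0$, the inequality $e^u>1+u$ at $u=\pm t$ gives

$$
te^{-t}<1-e^{-t}<t .
$$

By the definition of the gamma function, $\int_0^\infty e^{-ct}t^{\beta-1}dt=\Gamma(\beta)c^{-\beta}$ for $c>0$. Replacing $1-e^{-t}$ in (3) by $t$ therefore yields $C(\alpha+N)^{-\beta}$, and replacing it by $te^{-t}$ yields $C(\alpha+\beta+N-1)^{-\beta}$.

Since $y\mapsto y^{\beta-1}$ is monotone, (3) lies between these two values. For $\beta<1$ the map is strictly decreasing, so the first value is a strict lower bound and the second a strict upper bound. ∎

### A.5 Proof of Proposition 4

Conditioning on $\tau$ gives $P_{\rm err}(N;q)=\mathbb E[P^{\rm indep}_{\rm err}(N;q,\tau)]$. The integrand lies in $[0,1]$ and tends to $0$ almost surely, so bounded convergence applies. ∎

### A.6 Proof of Example 1

Since $\eta_1$ is the largest of $N$ probabilities summing to one, $\eta_1\ge1/N$. Eq. (2) then gives $\eta_j\ge(N^{1/p}+bN)^{-p}$ for all $j\le N$. The sum in (1) has $N-S_N$ terms, and $\mathbb E[N-S_N]=\epsilon N$. Hence, for every $p>0$ and every distribution of $\tau$,

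$$
P_{\rm err}(N;q)\ge\epsilon N\,(N^{1/p}+bN)^{-p}.\tag{4}
$$

If $p\le1$, then $N\le N^{1/p}$, and the right-hand side is at least $\epsilon(1+b)^{-p}$. ∎

### A.7 Proof of Proposition 5

*Upper bounds.* Take $\kappa:=p$ for independent hypotheses and $\kappa:=\beta$ for Beta coupling. There is a constant $A$ with $\mathbb E[\tau^n]\le A(n+1)^{-\kappa}$ for all integers $n\ge0$. This follows from $\epsilon<1$ in the first case and from Proposition 3 in the second.

Fix $j\le N$, and choose $2j$ disjoint, possibly empty, blocks of $n:=\lfloor N/(2j)\rfloor$ hypotheses each. If $S_N<j$, then at least $j$ blocks contain no acceptable hypothesis. The expected number of such blocks is $2j\,\mathbb E[\tau^n]$, so Markov's inequality gives

$$
\mathbb P(S_N<j)\le2\,\mathbb E[\tau^n]\le2A\,(2j/N)^{\kappa}.
$$

By (1),

$$
P_{\rm err}(N;q)=\sum_{j=1}^N\eta_j\,\mathbb P(S_N<j)\le2^{\kappa+1}A\,N^{-\kappa}\sum_{j=1}^Nj^\kappa w_j .
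$$

For the Mallows envelope, the last sum is bounded. For the Zipf-Mandelbrot envelope, $w_j=\mathcal O(j^{-p})$, so the sum is $\mathcal O(1)$ if $\kappa<p-1$ and $\mathcal O(N^{\kappa-p+1})$ if $\kappa>p-1$. This gives the three upper bounds.

*Lower bounds.* Every reranker has $P_{\rm err}(N;q)\ge\mathbb P(S_N=0)=\mathbb E[\tau^N]$, which is of order $N^{-\beta}$ under Beta coupling. For a Zipf-Mandelbrot reranker with $p>1$, we have $N^{1/p}\le N$, so (4) also gives $P_{\rm err}(N;q)\ge\epsilon(1+b)^{-p}N^{1-p}$. ∎
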